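# A short counting proof of convergence for the QP-Nest algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of Jones's convergence theorem for QP-Nest, an algorithm that nests irregular shapes by keeping their inscribed circles apart. The theorem says that the maximum penetration of one shape into another tends to zero, so that any positive penetration tolerance is met after finitely many iterations. The original proof combines an area estimate with a case analysis of polygon corners. We replace both with one device, used twice: cutting the shapes along a grid. A coarse grid shows that a deep penetration forces the algorithm to add a large circle. A fine grid shows that each large circle covers a new cell, and there are only finitely many cells. The proof applies to simple polygons, with or without holes, and to every other compact shape that is the closure of its interior. For fixed polygons and tolerance $\tau$, it bounds the number of iterations by $O(\tau^{-2})$ as $\tau\to0$.

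**Keywords** Nesting · Irregular shape · Inscribed circle · Global optimization · Finite convergence · Pigeonhole principle

## 1 Introduction

Anyone who cuts parts from a roll of fabric wants to arrange them, without overlap, on as short a length as possible. When the parts are nonconvex and may rotate freely, even writing down the non-overlap condition is awkward. The QP-Nest algorithm of Jones [3] inscribes circles in the parts and asks only that circles from different parts stay apart. If the parts still overlap in the resulting layout, the largest circle in the overlap is added to both of the parts concerned, and the problem is solved again. Wang, Hanselman, and Gounaris [6] later developed a specialized branch-and-bound method for such circle models.

The guarantee behind the algorithm is Theorem 2 of [3]: for simple polygons, the maximum penetration between parts tends to zero. Before giving a new proof, let us look at the two existing lines of argument that bear on it.

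The first is Jones's own, which is the only published proof of the theorem that I know. He observes that no point of a layout is interior to circles from two different parts. From this he deduces that each new circle increases the total covered area by at least its own area, so the new circles must shrink. It then remains to show that small circles in the overlap imply small penetration. This takes an appendix, which introduces the smallest distance between features of a polygon and the smallest vertex angle, distinguishes three cases, and inscribes a circle in a wedge.

The second is the general theory of methods that add violated constraints one at a time, as in the work of Blankenship and Falk [1]. Convergence is usually proved by extracting a convergent subsequence of solutions and appealing to uniform continuity; see Harwood, Papageorgiou, and Trespalacios [2]. Counting versions are also known. Mutapcic and Boyd [4] count well-separated points in the space of variables, and Turan, Jäschke, and Kannan [5] do so in the set that indexes the constraints. To use this theory here, one would have to encode the circles as a continuous family of constraints, relate the added circle to the most violated constraint, and then pass from constraint violation to penetration.

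Our proof keeps Jones's observation and his idea of measuring progress by covered material. It shares the pigeonhole principle with [4,5], and covering a set by a grid is of course standard. The simplification comes from applying that grid to the parts themselves. A sufficiently small piece of one part, if it contains a point deep inside another part, lies *entirely* in their overlap. Likewise, a sufficiently small cell, if it contains the center of a circle, lies *entirely* in that circle. With these two remarks we need no areas, angles, cases, or subsequences.

I begin with a small example and a statement of the algorithm. The complete convergence proof is in Sect. 4 and relies on no cited result. The later sections and the Appendix contain supplements that the proof does not use.

## 2 A simple problem

Suppose that the parts are two unit squares and that we want to rule out penetrations deeper than $0.4$. We draw two grids on each square.

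The first is a $4\times4$ grid of *pieces*. A piece has diameter $\sqrt2/4<0.4$ and contains a circle of radius $1/8$. If a point of one square lies at depth $0.4$ in the other, the piece containing that point lies in both squares. The overlap then has room for a circle of radius $1/8$.

The second is a $12\times12$ grid of *cells*. A cell has diameter $\sqrt2/12<1/8$. A circle of radius at least $1/8$ therefore swallows every cell that contains its center.

The two squares have 288 cells between them. We will see that each time the algorithm responds to a penetration deeper than $0.4$, it uses up at least one of them.

## 3 The QP-Nest algorithm

By a *shape* we mean a nonempty compact subset of the plane that is the closure of its interior. Every simple polygon, with or without holes, is a shape. A *circle* means a closed disk of positive radius.

We are given shapes $P_1,\dots,P_N$ and a roll of width $W$. A *layout* places each $P_\ell$ by a rotation and translation $g_\ell$. A *nest* of length $L$ is a layout in $[0,L]\times[0,W]$ in which the shapes have disjoint interiors. We seek a shortest nest.

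**Definition 1** (Jones [3]) In a layout, a point $x$ of shape $A$ *penetrates* another shape $B$ by $t>0$ if $B$ contains the circle of radius $t$ about $x$. The *maximum penetration* is the largest such $t$ over all $x$, $A$, and $B$, or zero if there is none.

Each shape carries a finite list of circles that lie inside it and move with it. These lists define a relaxed problem:

$$
\begin{aligned}
\text{Minimize}\quad & L\\
\text{subject to}\quad & g_\ell(P_\ell)\subseteq[0,L]\times[0,W] \quad\text{for all }\ell, &&(1)\\
& \|g_j(a)-g_\ell(a')\|^2\ge(r+r')^2. &&(2)
\end{aligned}
$$

Constraint (2) is imposed whenever $j\ne\ell$, shape $j$ lists a circle with center $a$ and radius $r$, and shape $\ell$ lists one with center $a'$ and radius $r'$. For polygons, Jones writes this problem as a quadratic program. He also adds variable bounds and symmetry-breaking constraints, which retain an optimal nest and play no role in the convergence proof.

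Here is the algorithm, with the steps numbered as in [3].

**Algorithm QP-Nest**

1. Choose tolerances $\epsilon>0$ and $\tau>0$, and find some nest.
2. Give each shape an initial finite list of circles.
3. Solve the relaxed problem to obtain a layout and a lower bound.
4. Search locally for a better nest. Stop if the best known length is within $\epsilon$ of the lower bound.
5. Stop if the maximum penetration in the layout from Step 3 is at most $\tau$.
6. In that layout, find a largest circle $C$ contained in two different shapes. Add to the list of each shape containing $C$ either $C$ itself or a larger circle that contains $C$ and lies in that shape. Return to Step 3.

Circles are never removed from the lists. So that we can also discuss runs that go on forever, we allow $\tau=0$ and allow Step 4 to be skipped.

## 4 Convergence

What is needed to repeat the construction of Sect. 2 for arbitrary shapes? Only that they can be cut into small sets, each with some room inside.

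**Lemma 1** *For every $d>0$, a shape is the union of finitely many sets, each of which has diameter less than $d$ and contains a circle.*

*Proof* Take a grid of closed squares of diameter less than $d$, and intersect the shape with each of the finitely many squares that meet its interior. The resulting sets are closed and cover the interior, so they cover its closure, which is the shape. Each contains a circle, because an open set that meets a square also meets the interior of that square. □

We can now prove Jones's theorem.

**Theorem 1** *Let the shapes be simple polygons, with or without holes, or any other shapes in the sense of Sect. 3. For every $t>0$, only finitely many iterations of QP-Nest have maximum penetration greater than $t$. Consequently, the maximum penetration tends to zero in every infinite run, and the algorithm stops whenever $\tau>0$.*

*Proof* By Lemma 1, cut the shapes into finitely many *pieces* of diameter less than $t$, and choose $\rho>0$ so that every piece contains a circle of radius $\rho$. Cut the shapes a second time, into finitely many *cells* of diameter less than $\rho$. Pieces and cells move with their shape. Call a cell *covered* if it lies in the interior of a circle listed for its own shape. A covered cell stays covered.

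Consider an iteration that has maximum penetration greater than $t$ and does not stop the algorithm. Some point $x$ of a shape $A$ penetrates another shape $B$ by $t$. A piece of $A$ containing $x$ lies within distance $t$ of $x$, so it lies in both $A$ and $B$. The circle $C$ chosen in Step 6 therefore has radius at least $\rho$.

Take two shapes containing $C$ (they need not be $A$ and $B$), and in each take a cell containing the center of $C$. Before Step 6 these two cells are not both covered, since by (2) no point is interior to listed circles of two different shapes. After Step 6 both are covered, since their diameters are less than $\rho$ and so they lie in the interior of $C$.

Each such iteration thus covers a new cell, so there are at most as many such iterations as there are cells. □

The argument about cells works for any $\rho>0$, and shows that Step 6 chooses only finitely many circles of radius at least $\rho$. We have therefore also proved Theorem 1 of [3], which says that the areas of the chosen circles tend to zero.

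## 5 Number of iterations

Every iteration but the last has maximum penetration greater than $\tau$. Taking $t=\tau$, we see that the number of iterations is at most one more than the number of cells. For polygons, the cells are easiest to count if we use triangles in place of squares.

**Corollary 1** *Suppose that the shapes are polygons, divided into $m$ triangles in all, each of diameter at most $D$ and inradius at least $\rho_0>0$. If $\tau>0$, the number of iterations is at most*

$$
1+m\,\bigl(\lfloor D/\tau\rfloor+1\bigr)^2\bigl(\lfloor D/\rho_0\rfloor+1\bigr)^2. \tag{3}
$$

*Proof* Put $k=\lfloor D/\tau\rfloor+1$ and $q=\lfloor D/\rho_0\rfloor+1$. Equally spaced lines parallel to its sides divide each triangle into $k^2$ copies at scale $1/k$. These have diameter at most $D/k<\tau$, so they serve as pieces with $\rho=\rho_0/k$. Divide each piece in the same way into $q^2$ triangles. These have diameter at most $D/(kq)<\rho$, so they serve as cells, and there are $mk^2q^2$ of them. □

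The order $\tau^{-2}$ can also be extracted from the estimates in [3], although it is not stated there. Note that (3) counts relaxed problems and says nothing about the cost of solving them.

## 6 Harder problems

Theorem 1 already allows curved sides and cusps, for which a positive smallest angle need not exist. Its proof also covers the following variations.

- *Three or more dimensions.* Use balls in place of circles and cubes in place of squares.
- *Other containers, fixed defects, and unfinished solves.* The only property of Step 3 that we used is that its layout satisfies (2). The layout need not be optimal, and it may be subject to any further constraints.
- *An approximate Step 6.* Suppose that the chosen circle has radius at least $\alpha$ times the largest possible, for a fixed $\alpha\in(0,1]$. Then use cells of diameter less than $\alpha\rho$. The analogous condition for general constraint generation appears in [2].

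Like the proof in [3], ours assumes that (2) holds exactly in each layout.

## 7 Discussion

The proof is shorter than the original for two reasons.

- A deep penetration carries a *whole piece* into the overlap. Since there are finitely many pieces, one radius fits in all of them, and we never have to examine the boundary near the penetrating point. This replaces the case analysis in the appendix of [3].
- A large circle covers a *whole cell*. We therefore need to follow only the center of the circle, and we never have to measure a union of circles. This replaces the area estimate.

Is anything lost? The corner analysis in [3] has a by-product, an asymptotic bound on the ratio of penetration to overlap radius in terms of the smallest angle. Convergence does not depend on that bound, but for completeness the Appendix derives it separately. The Appendix also checks that, when the relaxed problems are solved exactly, their lengths approach the optimal length.

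## Appendix

### The ratio of penetration to overlap radius

The following is inequality (15) of [3], in the asymptotic form stated there. Jones's appendix also names a specific threshold, which we do not compute. Our argument is the standard verification that polygons satisfy an interior cone condition.

**Proposition 1** *Let the shapes be simple polygons, possibly with holes, so that each is bounded by finitely many disjoint simple closed polygonal curves. Let $\theta$ be their smallest interior angle, and put $\sigma=\sin(\theta/2)$. There is a $\lambda>0$, depending only on the shapes, such that in every layout with maximum penetration $p\in(0,\lambda]$, the radius $r$ of the largest circle contained in two shapes satisfies*

$$
\frac pr\le\frac{1+\sigma}{\sigma}.
$$

*Proof* Every polygon has a convex vertex, so $0<\theta<\pi$. For each point $z$ of a shape, there is an $e_z>0$ such that, within distance $2e_z$ of $z$, the shape coincides with a closed wedge $K_z$ with apex $z$ and opening at least $\theta$. Here half-planes and the whole plane count as wedges. Cover each shape by finitely many of the open disks with center $z$ and radius $e_z$, and let $\lambda$ be the smallest radius used.

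Let $x\in A$ penetrate $B$ by $p\le\lambda$, and let $z$ be the center of a disk in the cover of $A$ that contains $x$. Then $A$ coincides with $K_z$ within distance $p$ of $x$. Choose a wedge $V\subseteq K_z$ with apex $z$ and opening exactly $\theta$ that contains $x$. Since $V$ is a convex cone, it contains its translate with apex $x$. Hence $A\cap B$ contains a sector with apex $x$, opening $\theta$, and radius $p$.

On the bisector of this sector, take the point at distance $p/(1+\sigma)$ from $x$. Its distance to each straight side, and to the arc, is $p\sigma/(1+\sigma)$. Thus $r\ge p\sigma/(1+\sigma)$. □

### Convergence of the lengths

The last result follows from Theorem 1 by the usual limiting argument for relaxations, as in [1,2].

**Proposition 2** *In an infinite run in which every relaxed problem is solved exactly, the lengths $L_n$ found in Step 3 tend to the optimal nest length $L^*$.*

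*Proof* Since we solve relaxations, $L_n\le L^*$. By (1) the placements range over a compact set. We can therefore choose a subsequence along which the placements converge and $L_n$ tends to $L=\liminf L_n$. The limiting layout lies in $[0,L]\times[0,W]$.

If some point were interior to two shapes in that layout, a fixed small circle about it would lie in both shapes in all sufficiently late layouts of the subsequence. This contradicts Theorem 1. The limiting layout is therefore a nest, and $L\ge L^*$. □
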